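# Semi-Supervised Explained Variance Estimation in Sparse Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers estimating the proportion of explained variance, also called learnability, in a $k$-sparse linear model with $p$ Gaussian covariates. We observe $N$ covariate vectors, of which $n\le p$ are labeled. For $k\ge\sqrt p$, the minimax rate is $\sqrt p/n$ when the covariance matrix is known. When it is unknown, existing sparse estimators attain $s/n$, where $s=k\log(ep/k)$, and it has been open whether either rate is the correct one. We construct an estimator whose error is of order $(\sqrt p/n)(1+s^{3/2}/N)$ for every covariance matrix, and we prove a lower bound showing that the term $s^{3/2}/N$ is needed. As a result, for $N\le p^{1-\varepsilon}$ and $k\gg\sqrt p\log^4p$, the known-covariance rate is attainable if and only if $N\gtrsim s^{3/2}$. Even without unlabeled data, an unknown covariance costs nothing up to $s\asymp n^{2/3}$, so the rate $s/n$ can be polynomially suboptimal. The bounds also determine the minimax rate on an explicit range beyond this threshold. The results are information-theoretic, and the estimator is not computationally efficient.

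## 1 Introduction

A basic question in supervised learning is how much of the response can be predicted at all. In a linear model, the answer is the proportion of explained variance. It is called learnability in machine learning (Kong and Valiant, 2018) and heritability in genetics. It can often be estimated more accurately than the best predictor can be learned, which makes it useful for tasks such as model selection in contextual bandits (Foster et al., 2019).

This advantage is well understood when the covariance matrix $\Sigma$ of the covariates is known. Suppose that there are $n$ labeled observations in dimension $p\ge n$, that the coefficient vector is $k$-sparse, and write $s=k\log(ep/k)$. Fitting a sparse predictor and measuring its residuals gives an error of order $n^{-1/2}+s/n$. A quadratic statistic built from $\Sigma^{-1}$ gives $\sqrt p/n$ (Dicker, 2014), which is optimal for $k\ge\sqrt p$ (Verzelen and Gassiat, 2018).

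In practice, $\Sigma$ is unknown, and it cannot be estimated in operator norm from fewer than $p$ covariate vectors. Verzelen and Gassiat (2018) show that this does not affect the rate for $k$ well below $\sqrt p$, whereas it rules out consistency for dense coefficients when $p\ge n^{1+\varepsilon}$. In the intermediate range $\sqrt p\ll k\ll n/\log p$, the known lower bound $\sqrt p/n$ and the known upper bound $s/n$ are polynomially far apart. This leaves the following problem. *When can the known-covariance rate be attained without knowing the covariance, and how many unlabeled covariates does it take?*

We find that the answer is governed by $s^{3/2}$. Let $N\ge n$ be the total number of labeled and unlabeled covariate vectors. The known-covariance rate is attainable once $N\gtrsim s^{3/2}$, even when $N$ is much smaller than $p$. Apart from narrow boundary regions, this condition is also necessary when $N$ is smaller than $p$.

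The study makes three contributions:

- We construct an estimator with error $O\big((\sqrt p/n)(1+s^{3/2}/N)\big)$ under no condition on $\Sigma$. It replaces $\Sigma^{-1}$ with pairwise weights computed from the covariates alone. For $N=n$ and $p\asymp n$, it extends $\sqrt n$-consistency from $s\lesssim n^{1/2}$ to $s\lesssim n^{2/3}$.
- We prove a lower bound that can exceed $\sqrt p/n$ by a polynomial factor. To our knowledge, it is the first to show that an unknown covariance is costly for this target when $s\le n$.
- We identify the threshold $N\asymp s^{3/2}$, including its logarithmic factor. We also identify a new regime in which the minimax rate is $\sqrt p\,s^{3/2}/(nN)$ up to constants.

**Scope of the contribution.** Our bounds locate the threshold and give the minimax rate on the ranges listed in Section 5. They do not match for all $(n,N,p,k)$, and Section 6 describes the remaining range. The estimator involves a search over supports, so we make no claim about polynomial-time procedures.

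**Related work.** The closest work is Verzelen and Gassiat (2018), described above. Residual-based estimators include the square-root Lasso and the scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012). Cai and Guo (2020) study semi-supervised estimation of explained variance. Their rate contains a term $k\log p/n$ that unlabeled data do not reduce. Their lower bound, like that of Cai and Guo (2017) for a single coefficient, assumes $k\le p^{c}$ with $c<1/2$. We show that unlabeled data can reduce this term outside that range.

Kong and Valiant (2018) treat dense coefficients with unknown covariance through polynomial approximation, without using sparsity. Foster et al. (2019) insert a covariance estimate into a quadratic statistic, which requires at least order $p$ covariate vectors.

Our estimator combines several established ideas. Quadratic statistics of pilot residuals appear in Robins et al. (2008) and Nickl and van de Geer (2013). Choosing a quadratic form of small norm that annihilates the regression mean is the MINQUE principle of Rao (1971), whose exact version is unavailable for $p\ge n$. Computing weights by convex optimization, with the unknown $\Sigma^{-1}$ used only to certify feasibility, is the method of Javanmard and Montanari (2014) for linear functionals. See also the balancing weights of Zubizarreta (2015) and Athey et al. (2018). We apply this method to quadratic forms, uniformly over sparse directions, on a pool of labeled and unlabeled covariates.

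Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). The fact that sparse means can imitate extra Gaussian noise is used by Cai and Jin (2010) and Comminges et al. (2021). Priors under which $\Sigma$ depends on the coefficient vector are used by Verzelen and Gassiat (2018). The new step is to quantify how strongly a sparse direction can be linked to a dense one without being detected.

## 2 Problem Setting

### 2.1 Sparse Linear Model

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let
$$Y=X^\top\beta+\sigma e,$$
where $e\sim\mathcal N(0,1)$ is independent of $X$. The parameter space is
$$\Theta=\{(\beta,\Sigma,\sigma):\ \|\beta\|_0\le k,\ \Sigma\succ0,\ \sigma>0\}.$$

### 2.2 Explained Variance

The target is
$$\eta=\frac{\beta^\top\Sigma\beta}{\operatorname{Var}(Y)}=1-\frac{\sigma^2}{\operatorname{Var}(Y)}.$$
All of our bounds also hold for estimating the noise level $\sigma^2$ in relative error.

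### 2.3 Observation

We observe $n$ independent copies of $(X,Y)$ and $N-n$ further independent copies of $X$. The supervised setting is $N=n$. We define the minimax rate as
$$R^*=\inf\Big\{r>0:\ \text{some estimator }\widehat\eta\text{ satisfies }\sup_{\Theta}P(|\widehat\eta-\eta|>r)\le\tfrac14\Big\}.$$
Estimators may be randomized and may depend on $k$.

### Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences. Recall that $s=k\log(ep/k)$.

**Assumption 2.1 (Moderate sparsity).** We have $n\le p$, $k\ge\sqrt p$, and $s\le c_0n$, where $c_0>0$ is a sufficiently small absolute constant.

This assumption implies $s\ge\sqrt p\ge1/c_0$, $k\le s\le k\log p$, and $n^{-1/2}\le\sqrt p/n\le s/n$.

## 3 Estimation with Unknown Covariance

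We give the lower bound in Section 3.1. Sections 3.2 and 3.3 define the estimator, and Section 3.4 states its rate.

### 3.1 Minimax Lower Bound

**Theorem 3.1 (Lower bound).** Suppose that Assumption 2.1 holds. For every $\varepsilon\in(0,1/2)$, there is $c_\varepsilon>0$ such that, for all $N\ge n$,
$$R^*\ge\frac{c_\varepsilon}{n}\left(\sqrt p+\min\left\{\frac{k}{\log^4p},\ \frac{\sqrt p\,s^{3/2}}{N},\ \frac{p^{1-\varepsilon}}{\sqrt N}\right\}\right).$$
The bound holds even if $\operatorname{Var}(Y)=1$, $\sigma^2\ge1/2$, and $\Sigma-I$ has rank at most two and norm at most $1/2$.

Appendix B contains the proof, which compares two priors. Under one, $\Sigma=I$ and $\mathbb E[XY]=\beta$. Under the other, $\beta$ has a smaller norm and $\mathbb E[XY]=\Sigma\beta=\beta+v$ for a dense Gaussian vector $v$. Moment matching makes the two noisy versions of $\mathbb E[XY]$ indistinguishable. The covariates could still reveal the link between $\beta$ and $v$ inside $\Sigma$. The second term in the minimum corresponds to the link strength $|v|^2/|\beta|^2\asymp\sqrt{ps}/N$, and we show that the link remains hidden at this strength.

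### 3.2 Explained Variance Estimator

Let $n_1=\lceil n/2\rceil$, $m=n-n_1$, and $M=N-n_1$. From the first $n_1$ labeled observations, we compute the pilot estimator
$$\widehat\beta\in\operatorname*{arg\,min}_{\|u\|_0\le k}\sum_{i\le n_1}(Y_i-X_i^\top u)^2.$$
The other $M$ covariate vectors form the *pool*. We shuffle the pool uniformly at random and renumber it $1,\dots,M$. Let $\mathbf X\in\mathbb R^{M\times p}$ be its design matrix, and let $L$ be the set of its labeled positions. By exchangeability, $L$ is a uniformly random subset of size $m$ that is independent of $\mathbf X$.

For $i\in L$, let $r_i=Y_i-X_i^\top\widehat\beta$. The plug-in estimator of the noise level is
$$\widehat\sigma^2_{\mathrm{plug}}=\frac1m\sum_{i\in L}r_i^2.$$
Given the pilot sample, its bias is
$$Q=(\beta-\widehat\beta)^\top\Sigma(\beta-\widehat\beta).$$
To estimate this bias, we take a symmetric $M\times M$ matrix $A$ with zero diagonal and define
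$$U(A)=\frac1{m(m-1)}\sum_{i,j\in L}A_{ij}r_ir_j.$$
With the weights $\widehat A$ of Section 3.3, the *quadratic balancing* estimator is
$$\widehat\sigma^2_{\mathrm{QB}}=\widehat\sigma^2_{\mathrm{plug}}-U(\widehat A).$$
Each estimator $\widehat\sigma^2$ yields $\widehat\eta=1-\widehat\sigma^2/\widehat V$, where $\widehat V$ is the average of the $n$ squared responses.

### 3.3 Quadratic Balancing

If $\Sigma$ were known, the oracle weights
$$A^*_{ij}=X_i^\top\Sigma^{-1}X_j\,\mathbf 1[i\ne j]$$
would make $U(A^*)$ unbiased for $Q$. We do not try to approximate them. The analysis needs only two properties: the weights have a small norm, and they reproduce the squared norm of every sparse linear prediction. Both properties can be checked from the covariates. Define
$$\mathcal J(A)=\max\left\{\frac{\|A\|}{\sqrt{pM}},\ \ \frac{M}{\sqrt{ps}}\sup_{\substack{z=\mathbf Xu\ne0\\ \|u\|_0\le2k}}\left|\frac{z^\top Az}{(M-1)|z|^2}-1\right|\right\}.$$
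This function is convex and coercive. Let $\widehat A$ be its minimizer of least Frobenius norm among symmetric matrices with zero diagonal.

**Lemma 3.2 (Existence of balancing weights).** Suppose that Assumption 2.1 holds and $N\le4p$. With probability at least $1-Ce^{-s}$, we have $\mathcal J(\widehat A)\le\mathcal J(A^*)\le C$ and
$$\left|\frac{|\mathbf Xu|^2}{M}-u^\top\Sigma u\right|\le C\sqrt{\frac sM}\;u^\top\Sigma u\qquad\text{whenever }\|u\|_0\le2k.\tag{1}$$

See Appendix C for the proof. The weights are balanced over the whole pool, so their imbalance $\sqrt{ps}/M$ decreases with the number of unlabeled covariates. They do not depend on $L$, so restricting them to labeled pairs adds variance but no bias.

### 3.4 Convergence Rate

**Theorem 3.3 (Upper bound).** Suppose that Assumption 2.1 holds and $N\le4p$. For every parameter in $\Theta$, with probability at least $3/4$,
$$|\widehat\eta_{\mathrm{QB}}-\eta|\le C\frac{\sqrt p}{n}\left(1+\frac{s^{3/2}}{N}\right)\qquad\text{and}\qquad|\widehat\eta_{\mathrm{plug}}-\eta|\le C\frac sn.$$

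The proof is in Appendix D. The second bound is standard and is included for comparison. In the first bound, $\sqrt p/n$ is the sampling error of the labeled pairs. The other term is the product of the pilot error $s/n$ and the imbalance $\sqrt{ps}/N$.

## 4 Many Unlabeled Data

For $N>4p$, the covariance can be estimated directly, as in Foster et al. (2019). We record this case so that our upper bound covers every $N$.

**Proposition 4.1.** If Assumption 2.1 holds and $N>4p$, then $R^*\le C\sqrt p/n$.

Appendix E gives the short proof. Together with Theorem 3.3, it shows that, for all $N\ge n$,
$$R^*\le C\min\left\{\frac sn,\ \frac{\sqrt p}{n}\Big(1+\frac{s^{3/2}}N\Big)\right\}.\tag{2}$$

## 5 Gain from Unlabeled Covariates

We now answer the question in the introduction.

**Corollary 5.1 (Threshold for the known-covariance rate).** Fix $\varepsilon\in(0,1)$. Consider a sequence of problems that satisfy Assumption 2.1, with $N\le p^{1-\varepsilon}$ and $k/(\sqrt p\log^4p)\to\infty$. Then
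$$R^*=O(\sqrt p/n)\quad\text{if and only if}\quad s^{3/2}=O(N).$$

*Proof.* Sufficiency follows from (2). For necessity, apply Theorem 3.1 with $\varepsilon/4$. The first and third terms in its minimum, divided by $\sqrt p$, tend to infinity. Hence the second term must be $O(\sqrt p)$. ∎

Combined with Proposition 4.1, this shows that the required number of covariate vectors is $\min\{s^{3/2},p\}$. The first value is sharp up to constants when $s^{3/2}\le p^{1-\varepsilon}$. Otherwise, the requirement is sharp up to a factor $p^{o(1)}$.

**Corollary 5.2 (Minimax rates).** Under Assumption 2.1, the following hold with constants depending only on $\varepsilon\in(0,1/2)$.

| Range | Minimax rate |
|---|---|
| $s\le N^{2/3}$ | $R^*\asymp\sqrt p/n$ |
| $N^{2/3}\le s\le N^2/(p\log^{10}p)$ and $s^3\le p^{1-2\varepsilon}N$ | $R^*\asymp\sqrt p\,s^{3/2}/(nN)$ |
| $s\ge N^2/(p\log^{10}p)$ and $k\le p^{1-\varepsilon}/\sqrt N$ | $s/(n\log^5p)\lesssim R^*\lesssim s/n$ |

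*Proof.* The upper bounds follow from (2). In the first range, the lower bound is the term $\sqrt p$ in Theorem 3.1. Since $s\le k\log p$, the minimum in that theorem equals its second term in the second range, and it is at least $s/\log^5p$ in the third range. ∎

These rates are new even in the supervised setting. For example, let $N=n$, $p=n^{1.1}$, and $k=n^{0.65}$. The residual-based guarantee is $n^{-0.35}\log n$, whereas the minimax rate is $n^{-0.45}$. On the other hand, if $N=n$ and $p\ge n^{3/2+\varepsilon}$, the third row shows that $s/n$ is optimal up to logarithmic factors for every $k$ allowed by Assumption 2.1.

## 6 Discussion and Limitations

Three limitations remain.

First, the bounds do not determine the rate everywhere beyond the threshold. Up to logarithmic factors and arbitrarily small powers of $p$, the unresolved range is $N\lesssim p$ and $k>\max\{(pN)^{1/3},\,p/\sqrt N\}$. There, our lower bound stops growing at about $p/(n\sqrt N)$, and we do not know whether (2) is sharp.

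Second, evaluating $\mathcal J$ is a sparse eigenvalue problem. We do not know whether a polynomial-time estimator can attain Theorem 3.3.

Third, we assume Gaussian data and a known upper bound $k$ on the sparsity.

## 7 Conclusion

We determined when explained variance in moderately sparse regression can be estimated as accurately as if the covariance were known. The required number of covariate vectors is of order $s^{3/2}$ as long as this is polynomially smaller than the dimension. Quadratic balancing attains this threshold without estimating the covariance, and a hidden rank-two perturbation of the identity shows that it cannot be lowered.

## Appendix A. Standard Facts

For (F1)–(F3), see Vershynin (2018) and Davidson and Szarek (2001). Fact (F4) is a direct Gaussian integral.

**(F1)** Let $Z$ be an $M\times p$ standard Gaussian matrix with $M\le4p$. Then $\|ZZ^\top-pI\|\le C\sqrt{pM}$ with probability at least $1-2e^{-M}$. If $M=3p$, then $Z^\top Z\succeq(p/4)I$ with probability at least $1-e^{-p/50}$.

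**(F2)** Let $g$ be a standard Gaussian vector and $H$ a symmetric matrix. With probability at least $1-2e^{-t}$,
$$|g^\top Hg-\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\|H\|t).$$

**(F3)** The unit sphere of a $d$-dimensional space has a net of at most $9^d$ points with the following property. For every quadratic form, the maximum absolute value on the sphere is at most twice that on the net.

**(F4)** Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For symmetric $E,E'$ of norm less than one,
$$\int\varphi_{I+E}\,\varphi_{I+E'}/\varphi_I=\det(I-EE')^{-1/2}.$$

We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the fact that the two error probabilities of any test sum to at least $1-\mathrm{TV}$.

## Appendix B. Proof of Theorem 3.1: Minimax Lower Bound

**Proof procedure.** We (i) recall the known-covariance bound, (ii) fix the parameters, (iii) construct two moment-matched priors, (iv) reduce the data to a noisy copy of $\mathbb E[XY]$ and $N$ centered Gaussian vectors, and (v) show that these vectors carry almost no further information.

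### B.1 The known-covariance bound

This step is standard (Ingster et al., 2010; Verzelen and Gassiat, 2018). Set $\Sigma=I$, so that the unlabeled data are uninformative. Let $k_1=\lceil\sqrt p\rceil\le k$ and $\rho=k_1/(100n)$. We compare $(\beta,\sigma^2)=(0,1)$ with $(\sqrt{\rho/k_1}\,\mathbf 1_S,\,1-\rho)$, where $S$ is a uniformly random set of size $k_1$.

Apply (F4) to the joint covariance of $(X,Y)$. For two independent draws from the prior,
$$1+\chi^2=\mathbb E(1-\langle\beta,\beta'\rangle)^{-n}\le\mathbb E\,e^{|S\cap S'|/50}\le\exp\Big(\frac{k_1^2}p(e^{1/50}-1)\Big)<1.1.$$
The second inequality uses the comparison between sampling without and with replacement (Hoeffding, 1963). Thus $\mathrm{TV}<1/2$, and
$$R^*\ge\rho/2\ge\sqrt p/(200n).\tag{3}$$

### B.2 Choice of parameters

Let $K_0$ be the minimum in Theorem 3.1. By (3), it remains to prove $R^*\ge c_\varepsilon K_0/n$. Again by (3), we may assume that $p$ exceeds a constant depending on $\varepsilon$ and that $K_0\ge\sqrt p$. The latter gives $N\le p^{1-2\varepsilon}$. Below, $o(1)$ refers to $p\to\infty$, uniformly in the other parameters for fixed $\varepsilon$.

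We may also assume $k\le k_0:=\lfloor p^{(2-\varepsilon)/3}\rfloor$. Indeed, if $k>k_0$, then $k_0\le N\le p$, so both $k_0/\log^4p$ and $\sqrt p\,k_0^{3/2}/N$ exceed $p^{1-\varepsilon}/\sqrt N$ for large $p$. Replacing $k$ with $k_0$ therefore shrinks $\Theta$ without decreasing $K_0$.

Let $\nu\in(0,1/10]$ be a constant depending only on $\varepsilon$, to be fixed in Section B.5. Let $D$ be the smallest odd integer that is at least $6\log p$. Set
$$\lambda=\nu\log p,\qquad q=\frac{k}{4p},\qquad B=\frac{k\lambda}8,$$
$$K=\min\Big\{\frac B{D^5},\ \frac{\sqrt pB^{3/2}}N,\ \frac{p^{1-\varepsilon}}{\sqrt N}\Big\},\qquad\tau=\frac Kp.$$
Then $K\ge c_\varepsilon K_0$. If $K<\sqrt p$, the result follows from (3). We therefore assume $K\ge\sqrt p$ and prove $R^*\ge K/(16n)$.

Since $k\le p^{2/3}$, we have $k\log p\le3s\le3n$. Together with the definition of $K$, this gives
$$B\le n/25,\qquad K=o(B),\qquad N^2\le B^3,\qquad N\tau^2\le p^{-2\varepsilon},\qquad k\lambda^2=o(K^2).\tag{4}$$

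### B.3 Two priors

Let $x_j=\sqrt\lambda\cos\frac{(2j-1)\pi}{2D}$ for $j=1,\dots,D$. These nodes include zero, and $D^{-1}\sum_jx_j^2=\lambda/2$. In terms of the Chebyshev polynomials $\mathsf T_r$, their Lagrange basis polynomials are
$$\ell_j(x)=\frac1D\Big(1+2\sum_{r=1}^{D-1}\mathsf T_r(x_j/\sqrt\lambda)\,\mathsf T_r(x/\sqrt\lambda)\Big).$$
Hence $|\ell_j|\le2$ on $[-\sqrt\lambda,\sqrt\lambda]$. By Markov's polynomial inequality, $|\ell_j^{(2r)}|\le2(D^4/\lambda)^r$ on this interval.

Define
$$\pi_0=(1-q)\delta_0+\frac qD\sum_j\delta_{x_j},\qquad\pi_1(\{x_j\})=\int\ell_j\ d\big(\pi_0*\mathcal N(0,\tau)\big).$$
Taylor expansion of $\ell_j$ and the inequality $\tau\le q\lambda/(2D^5)$ give
$$|\pi_1(\{x_j\})-\pi_0(\{x_j\})|\le2\sum_{r\ge1}\frac1{r!}\Big(\frac{\tau D^4}{2\lambda}\Big)^r\le\frac{2\tau D^4}\lambda\le\frac qD.$$
Since $\sum_j\ell_j=1$, it follows that $\pi_1$ is a probability measure with mass at most $2q$ away from zero. By Lagrange interpolation, $\pi_1$ and $\pi_0*\mathcal N(0,\tau)$ have the same moments of every order below $D$.

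Put $\tau_0=\tau$ and $\tau_1=0$. Under hypothesis $h\in\{0,1\}$, draw independently
$$b\sim\pi_h^{\otimes p},\qquad w\sim\mathcal N(0,\tau_hI_p),\qquad g\sim\mathcal N(0,I_p),$$
and set $T=b+w+g$.

**The two laws of $T$ are close.** Under either hypothesis, the $r$-th absolute moment of $b_j+w_j$ is at most $(\sqrt\lambda+\sqrt{\tau r})^r$. By the Hermite expansion of a Gaussian mixture and the Cauchy–Schwarz inequality, the squared $L_1$ distance between the two densities of $T_j$ is at most
$$\sum_{r\ge D}\frac{4(2\lambda+2\tau r)^r}{r!}\le4\sum_{r\ge D}\Big(\frac{2e\lambda}{D}+2e\tau\Big)^r\le4\sum_{r\ge D}e^{-r}\le7p^{-6}.$$
Summing the distances over the coordinates gives
$$\mathrm{TV}\big(\mathrm{Law}_0(T),\mathrm{Law}_1(T)\big)=o(1).\tag{5}$$

**Typical events.** Define
$$\mathcal G_0=\Big\{\|b\|_0\le k,\ \ \big||b|^2-B-hK\big|\le K/8,\ \ |w|^2\le2K,\ \ |\langle b,w\rangle|\le\sqrt B\Big\},$$
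$$\mathcal G=\mathcal G_0\cap\big\{|\langle b,T\rangle|\le3B,\ \ |\langle w,T\rangle|\le2K\big\}.$$
The variable $\|b\|_0$ is binomial with mean at most $k/2$. The variable $|b|^2$ has mean $B+hK$ and variance at most $k\lambda^2$. The variable $|w|^2$ has the law $\tau_h\chi^2_p$. The inner products $\langle b,w\rangle$, $\langle b,g\rangle$, and $\langle w,g\rangle$ are centered, with variances at most $\tau B$, $2B$, and $K$. Chebyshev's inequality and (4) therefore give $P(\mathcal G)=1-o(1)$.

**Regression parameters.** On $\mathcal G_0$, we have $B/2\le|b|^2\le2B$. Set
$$\gamma=\frac1{|b|^2},\qquad\alpha=-\frac{\langle b,w\rangle}{|b|^4},\qquad E=\gamma(bw^\top+wb^\top)+\alpha bb^\top.$$
Then $Eb=w$, $\gamma\le2/B$, $|\alpha|\le4B^{-3/2}$, and $\|E\|\le3|w|/|b|=o(1)$. Take
$$\Sigma=I+E,\qquad\beta=\frac b{2\sqrt n},\qquad\sigma^2=1-\beta^\top\Sigma\beta.$$
These parameters satisfy all restrictions in the theorem. Moreover,
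$$a:=\mathbb E[XY]=\Sigma\beta=\frac{b+w}{2\sqrt n},\qquad|a|^2\le\frac{3B}{4n}\le0.03.$$
Since $4n\eta=|b|^2+\langle b,w\rangle$ and $\sqrt B=o(K)$, we have
$$|4n\eta-B-hK|\le K/4\quad\text{on }\mathcal G_0.\tag{6}$$

### B.4 An auxiliary experiment

On $\mathcal G_0$, define
$$E_1=2(E-aa^\top),\qquad E_2=\dots=E_n=E-aa^\top,\qquad E_{n+1}=\dots=E_N=E.$$
Outside $\mathcal G_0$, set every $E_i$ to zero. All of these matrices have norm at most $0.1$. Given $(b,w,T)$, draw $W_i\sim\mathcal N(0,I+E_i)$ independently. Let $P_h$ be the law of $(T,W_1,\dots,W_N)$ under hypothesis $h$.

The regression data can be simulated from $(T,W_1,\dots,W_N)$ without knowing $h$. Draw $\mathbf Y\sim\mathcal N(0,I_n)$ and $\widetilde g\sim\mathcal N(0,I_p)$, and put $t=|\mathbf Y|/(2\sqrt n)$. With probability $1-o(1)$, we have $t^2\le1/2$. In that case, set
$$\xi=tT+\sqrt{1/2-t^2}\;\widetilde g+W_1/\sqrt2.$$
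Given $\mathbf Y$ and $(b,w)\in\mathcal G_0$, this vector has the law $\mathcal N(|\mathbf Y|a,\ \Sigma-aa^\top)$.

Form the matrix with rows $\xi,W_2,\dots,W_n$, and multiply it on the left by an orthogonal matrix whose first column is $\mathbf Y/|\mathbf Y|$. The resulting rows are independent with laws $\mathcal N(Y_ia,\Sigma-aa^\top)$. This is the conditional law of $X_i$ given $Y_i$ in the regression model. We use $W_{n+1},\dots,W_N$ as the unlabeled covariates.

By (6), an estimator with error radius $r<K/(16n)$ would give a test between $P_0$ and $P_1$ whose errors sum to at most $1/2+o(1)$. Hence it suffices to prove $\mathrm{TV}(P_0,P_1)=o(1)$. By (5), this follows from
$$\mathrm{TV}\Big(P_h,\ \mathrm{Law}_h(T)\otimes\mathcal N(0,I_p)^{\otimes N}\Big)=o(1)\qquad(h=0,1).\tag{7}$$

### B.5 Proof of (7)

Fix $h$. We set $E_i=0$ outside the smaller event $\mathcal G$, which changes $P_h$ by $o(1)$ in total variation.

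Draw $T$, and then draw $(b,w)$ and $(b',w')$ independently from their conditional law given $T$. Primes denote quantities computed from the second draw. By (F4), the $\chi^2$ divergence between the two laws in (7) satisfies
$$1+\chi^2=\mathbb E\prod_{i=1}^N\det(I-E_iE_i')^{-1/2}.\tag{8}$$
The product equals one outside $\mathcal G\cap\mathcal G'$.

**Step 1: From determinants to traces.** On $\mathcal G$, we can write
$$E_i=c_i\,[b\ \ w]\,\Lambda_i\,[b\ \ w]^\top,\qquad\Lambda_i=\begin{pmatrix}\alpha-t_i&\gamma-t_i\\ \gamma-t_i&-t_i\end{pmatrix},$$
with $c_i\in\{1,2\}$ and $t_i\in\{0,1/(4n)\}$. Since $|\alpha|\le\gamma$ and $t_i\le\gamma/3$, we have
$$\det\Lambda_i=-\gamma^2+t_i(2\gamma-\alpha)\le0.$$
Let $O=[b\ \ w]^\top[b'\ \ w']$. On $\mathcal G\cap\mathcal G'$,
$$\det(I-E_iE_i')=1-\operatorname{tr}(E_iE_i')+c_i^4\det\Lambda_i\det\Lambda_i'(\det O)^2\ge1-\operatorname{tr}(E_iE_i').$$
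Since $|\operatorname{tr}(E_iE_i')|\le0.02$, equation (8) gives
$$1+\chi^2\le\mathbb E\,e^{\Phi},\qquad\Phi=\sum_{i=1}^N|\operatorname{tr}(E_iE_i')|.$$

**Step 2: From traces to overlaps.** Write
$$x=|\langle b,b'\rangle|,\qquad y=|\langle b,w'\rangle|,\qquad y'=|\langle w,b'\rangle|,\qquad z=|\langle w,w'\rangle|.$$
On $\mathcal G\cap\mathcal G'$, expanding the definitions gives
$$|\operatorname{tr}(EE')|\le C\Big(\frac{xz+y^2+y'^2}{B^2}+\frac{x^2}{B^3}\Big),$$
$$n|a^\top E'a|\le C\Big(\frac{(x+y')(y+z)}B+\frac{x^2+y'^2}{B^{3/2}}\Big),$$
$$n\langle a,a'\rangle^2\le C\,\frac{x^2+y^2+y'^2+z^2}n.$$
The bound for $n|a'^\top Ea'|$ is symmetric. By (4), we have $B\le n\le N\le B^{3/2}$. We also have $xy/B\le x^2/N+Ny^2/B^2$ and $y'z/B\le z^2/N+Ny'^2/B^2$. Only $n$ of the matrices $E_i$ contain $aa^\top$, so
$$\Phi\le C\left(\frac{Nxz}{B^2}+\frac{N(y^2+y'^2)}{B^2}+\frac{x^2+z^2}n\right).\tag{9}$$

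**Step 3: The Gaussian overlaps.** Let $\bar\tau=\tau_h/(1+\tau_h)\le\tau$. Gaussian conditioning gives
$$w=\bar\tau(T-b)+\sqrt{\bar\tau}\,\zeta,\qquad w'=\bar\tau(T-b')+\sqrt{\bar\tau}\,\zeta',$$
where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors, independent of $(T,b,b')$. Define
$$G_1=\langle b/|b|,\zeta'\rangle,\qquad G_2=\langle b'/|b'|,\zeta\rangle,\qquad G_3=\langle w/|w|,\zeta'\rangle,$$
where $0/|0|$ means a fixed unit vector. Each $G_j$ is standard normal, and $G_3$ is independent of $(b,b')$. On $\mathcal G\cap\mathcal G'$,
$$y\le5\tau B+\sqrt{2\tau B}\,|G_1|,\qquad y'\le5\tau B+\sqrt{2\tau B}\,|G_2|,$$
$$z\le2\tau K+\tau y'+\sqrt{2\tau K}\,|G_3|.$$
We have $N\tau^2=o(1)$, $N\tau/B=(N/p)(K/B)=o(1)$, $K\le n$, and $1/n\le N/B^2$. Therefore,
$$\frac{N(y^2+y'^2)}{B^2}+\frac{z^2}n\le o(1)\,(1+G_1^2+G_2^2+G_3^2).$$
Since $x\le2B$, a bound of the same form holds for $Nx\tau y'/B^2\le N\tau^2+Ny'^2/B^2$.

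Let $J$ be the number of coordinates at which both $b$ and $b'$ are nonzero. Put
$$\bar x=\min\{\lambda J,\,2B\},\qquad\kappa=\frac{NK}{\sqrt p\,B^{3/2}}\le1.$$
Then $x\le\bar x$ on $\mathcal G\cap\mathcal G'$. Substituting into (9), we obtain
$$\Phi\le o(1)\,(1+G_1^2+G_2^2+G_3^2)+C\Big(\frac{\kappa^2B}N\bar x+\frac{\bar x^2}n+\frac{\kappa\bar x}{\sqrt B}|G_3|\Big).$$
This also holds outside $\mathcal G\cap\mathcal G'$, where $\Phi=0$.

We separate the two terms by the Cauchy–Schwarz inequality. By Hölder's inequality, the first contributes a factor $1+o(1)$. In the second, we integrate over $G_3$ using $\mathbb Ee^{t|G_3|}\le e^{t+t^2/2}$ for $t\ge0$. This gives
$$(\mathbb Ee^\Phi)^2\le(1+o(1))\,\mathbb Ee^{\Psi(\bar x)},\qquad\Psi(t)=C_1\Big(\frac{\kappa^2Bt}N+\frac{\kappa t}{\sqrt B}+\frac{\kappa^2t^2}B+\frac{t^2}n\Big).\tag{10}$$
Here $C_1$ is an absolute constant, which does not depend on $\nu$. For $0\le t\le2B$, we have $\Psi(t)\le6C_1t$. We now fix
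$$\nu=\min\Big\{\frac1{10},\ \frac{\varepsilon}{8(6C_1+1)}\Big\}.$$

**Step 4: The support overlap.** The pairs $(b_j,b_j')$ are i.i.d. over $j$. Let $\phi$ be the density of $\mathcal N(0,1+\tau_h)$. The density of $T_j$ is at least $\phi/2$, so
$$P(b_j\ne0,\ b_j'\ne0)\le2\iint_{u,u'\ne0}\int\frac{\phi(t-u)\phi(t-u')}{\phi(t)}\,dt\ \pi_h(du)\,\pi_h(du')\le8q^2e^\lambda.$$
In the last step, the inner integral equals $e^{uu'/(1+\tau_h)}\le e^\lambda$. Thus $J$ is binomial with mean at most $(k^2/p)e^\lambda$.

Set $J_0=2(k^2/p)e^{(6C_1+1)\lambda+1}$. It tends to infinity because $k\ge K\ge\sqrt p$. The binomial moment generating function gives
$$\mathbb E\big[e^{\Psi(\bar x)}\mathbf 1[J>J_0]\big]\le e^{-J_0}\,\mathbb Ee^{(6C_1\lambda+1)J}\le e^{-J_0/2}=o(1).$$

On the event $J\le J_0$, our choice of $\nu$ gives $\bar x\le t_0:=B^2p^{\varepsilon/4-1}$ for large $p$. Using $K\le p^{1-\varepsilon}/\sqrt N$, $N\le p$, $B\le n$, and $k\le k_0$, we obtain
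$$\frac{\kappa^2Bt_0}N=\frac{NK^2}{p^2}p^{\varepsilon/4}\le p^{-7\varepsilon/4},\qquad\frac{\kappa t_0}{\sqrt B}=\frac{NK}{p^{3/2}}p^{\varepsilon/4}\le p^{-3\varepsilon/4},$$
$$\frac{t_0^2}n\le B^3p^{\varepsilon/2-2}\le p^{-\varepsilon/2}\log^3p.$$
Hence $\Psi(t_0)=o(1)$ and $\mathbb Ee^{\Psi(\bar x)}\le1+o(1)$. By (10), $\chi^2=o(1)$. This proves (7) and the theorem. ∎

## Appendix C. Proof of Lemma 3.2: Existence of Balancing Weights

Let $Z=\mathbf X\Sigma^{-1/2}$, which is a standard Gaussian matrix. The matrix $A^*$ is the off-diagonal part of $ZZ^\top-pI$. By (F1), with probability at least $1-2e^{-M}$,
$$\|A^*\|\le2\|ZZ^\top-pI\|\le C\sqrt{pM}.$$

Fix a unit vector $\theta\in\mathbb R^p$, and let $z=Z\theta$. Completing $\theta$ to an orthonormal basis gives
$$ZZ^\top=zz^\top+\sum_{l=1}^{p-1}g_lg_l^\top,$$
where $z,g_1,\dots,g_{p-1}$ are independent standard Gaussian vectors in $\mathbb R^M$. Let $H$ be the off-diagonal part of $zz^\top$. Then
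$$z^\top A^*z-(M-1)|z|^2=|z|^2\big(|z|^2-M+1\big)-\sum_iz_i^4+\sum_lg_l^\top Hg_l.$$

We have $\operatorname{tr}H=0$ and $\|H\|\le\|H\|_F\le|z|^2$. Apply (F2) with $t=8s$ to $z$, and then conditionally on $z$ to the matrix $I_{p-1}\otimes H$. Note that $s\le\min\{M,p\}$ and $\log M\le Cs$. Together with a Gaussian tail bound, this shows that, with probability at least $1-Ce^{-8s}$,
$$\big||z|^2-M\big|\le C\sqrt{Ms},\qquad\max_iz_i^2\le Cs,\qquad\Big|\sum_lg_l^\top Hg_l\Big|\le C|z|^2\sqrt{ps}.$$
Since $M\le4p$, these inequalities imply
$$\big||Z\theta|^2-M|\theta|^2\big|\le C\sqrt{Ms},\qquad\big|(Z\theta)^\top A^*Z\theta-(M-1)|Z\theta|^2\big|\le CM\sqrt{ps}.\tag{11}$$

Both expressions in (11) are quadratic forms in $\theta$. For each support $S$ of size $2k$, take the net from (F3) in the subspace $\{\Sigma^{1/2}u:\operatorname{supp}u\subseteq S\}$. These nets contain at most $\binom p{2k}9^{2k}\le e^{7s}$ points in total. Thus, with probability at least $1-Ce^{-s}$, the inequalities (11) hold with doubled constants for every unit vector $\theta=\Sigma^{1/2}u$ with $\|u\|_0\le2k$.

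The first inequality is (1). For small $c_0$, it also gives $|Z\theta|^2\ge M/2$. Dividing the second inequality by $(M-1)|Z\theta|^2$ bounds the supremum in $\mathcal J(A^*)$ by $C\sqrt{ps}/M$. Hence $\mathcal J(A^*)\le C$. ∎

## Appendix D. Proof of Theorem 3.3: Convergence Rate

By scaling, we may assume $\sigma=1$. Note that $m\ge n/3$ and $M\ge N/3$. The proof uses fewer than ten events. Each has probability at least $0.99$ when $c_0$ is small enough and $C$ is large enough.

**Step 1: The pilot estimator.** Let $\Delta=\beta-\widehat\beta$, which is $2k$-sparse. Let $\mathbf X_0$ and $\mathbf e_0$ be the design matrix and noise vector of the pilot sample. Let $\Pi_S$ be the projection onto the span of the columns of $\mathbf X_0$ indexed by $S$.

Optimality of $\widehat\beta$ gives $|\mathbf X_0\Delta|^2\le2|\langle\mathbf e_0,\mathbf X_0\Delta\rangle|$. Therefore,
$$|\mathbf X_0\Delta|^2\le4\max_{|S|=2k}|\Pi_S\mathbf e_0|^2\le Cs,$$
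where the last inequality follows from (F2) and a union bound. The proof of (1) also applies to $\mathbf X_0$ and gives $|\mathbf X_0\Delta|^2\ge n_1Q/2$. Hence
$$Q\le\bar Q:=Cs/n\le1.$$
Given the pilot sample, the $m$ residuals are i.i.d. $\mathcal N(0,1+Q)$. By Chebyshev's inequality,
$$|\widehat\sigma^2_{\mathrm{plug}}-1-Q|\le C/\sqrt n.\tag{12}$$

**Step 2: Bias on the pool.** Write $A=\widehat A$ and $z=\mathbf X\Delta$. Given the pilot sample, the $z_i$ are i.i.d. $\mathcal N(0,Q)$. We restrict attention to the event that Lemma 3.2 holds and
$$|z|^2\le2M\bar Q,\qquad\sum_iz_i^4\le CM,\qquad\max_iz_i^2\le C\bar Q\log M.$$
This event depends only on the pilot sample and $\mathbf X$. On it, $\|A\|^2\le CpM$ and
$$\left|\frac{z^\top Az}{M(M-1)}-Q\right|\le C\frac{\sqrt{ps}}M\cdot\frac{|z|^2}M+CQ\sqrt{\frac sM}\le C\bar Q\frac{\sqrt{ps}}M.\tag{13}$$

From now on, we condition on the pilot sample and $\mathbf X$. For the analysis, attach an independent standard normal noise $e_i$ to each unlabeled position. Then $r_i=z_i+e_i$ is defined on the whole pool, and $L$ is independent of $r=(r_1,\dots,r_M)$.

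**Step 3: Noise on the pool.** Let $\bar U=r^\top Ar/(M(M-1))$. Since $A$ has zero diagonal,
$$\mathbb E\bar U=\frac{z^\top Az}{M(M-1)},\qquad\operatorname{Var}(\bar U)=\frac{4|Az|^2+2\|A\|_F^2}{M^2(M-1)^2}\le\frac{Cp}{M^2}.\tag{14}$$

**Step 4: Restriction to labeled pairs.** Put $h_{ij}=A_{ij}r_ir_j$, and define
$$H_0=\sum_{i,j}h_{ij},\qquad H_1=\sum_i\Big(\sum_jh_{ij}\Big)^2,\qquad H_2=\sum_{i,j}h_{ij}^2.$$
Let $\omega_l\le(m/M)^l$ be the probability that $l$ given distinct positions all belong to $L$. Since $\omega_2=m(m-1)/(M(M-1))$, we have $\mathbb E[U(A)\mid r]=\bar U$. Sorting two pairs by their number of shared indices gives
$$\mathbb E\Big[\Big(\sum_{i,j\in L}h_{ij}\Big)^2\,\Big|\,r\Big]=2\omega_2H_2+4\omega_3(H_1-H_2)+\omega_4(H_0^2-4H_1+2H_2).$$
Using $\omega_4\le\omega_2^2$ and $\omega_4\le\omega_3$, we obtain
$$\operatorname{Var}(U(A)\mid r)\le\frac{4\omega_3H_1+2\omega_2H_2}{m^2(m-1)^2}\le C\Big(\frac{H_1}{mM^3}+\frac{H_2}{m^2M^2}\Big).$$

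Every row of $A$ has squared norm at most $\|A\|^2$. By symmetry of $A$,
$$\mathbb EH_2=\sum_{i,j}A_{ij}^2(z_i^2+1)(z_j^2+1)\le\|A\|^2\sum_i(z_i^2+1)^2\le CpM^2.$$
Since $A_{ii}=0$, the variables $r_i$ and $(Ar)_i$ are independent. Hence
$$\begin{aligned}\mathbb EH_1&=\sum_i(z_i^2+1)\Big((Az)_i^2+\sum_jA_{ij}^2\Big)\\&\le\|A\|^2\Big((\max_iz_i^2+1)|z|^2+|z|^2+M\Big)\le CpM^2(1+\bar Q^2\log M).\end{aligned}$$
We have $\bar Q\le1$ and $\log M\le\log(4p)\le Cp^{1/4}\le C\sqrt s$. Therefore,
$$\mathbb E(U(A)-\bar U)^2\le C\Big(\frac p{m^2}+\frac{p\,\bar Q\sqrt s}{mM}\Big)\le C\Big(\frac p{m^2}+\frac{\bar Q^2ps}{M^2}\Big).\tag{15}$$

**Step 5: Combining the bounds.** By (13)–(15) and Chebyshev's inequality,
$$|U(\widehat A)-Q|\le C\Big(\frac{\sqrt p}n+\frac sn\cdot\frac{\sqrt{ps}}N\Big).$$
Together with (12), this gives the two stated bounds for the relative errors $|\widehat\sigma^2/\sigma^2-1|$.

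Finally, let $V=\operatorname{Var}(Y)\ge\sigma^2$. On the event $|\widehat V/V-1|\le C/\sqrt n\le1/2$,
$$|\widehat\eta-\eta|\le2\left|\frac{\widehat\sigma^2}{\sigma^2}-1\right|+2\left|\frac{\widehat V}V-1\right|.\tag{16}$$
This proves the theorem. ∎

## Appendix E. Proof of Proposition 4.1: Many Unlabeled Data

Set $\sigma=1$ and keep Step 1 of Appendix D. Since $N-n\ge3p$, we can form $S=\sum_iX_iX_i^\top$ from $3p$ unlabeled covariates. For distinct labeled positions, use the weights
$$A_{ij}=(2p-1)X_i^\top S^{-1}X_j.$$
Let $\Omega=(2p-1)\Sigma^{1/2}S^{-1}\Sigma^{1/2}$ and $d=\Sigma^{1/2}\Delta$, so that $|d|^2=Q\le1$.

By (F1), $\|\Omega\|\le8$ with probability at least $0.99$. Given the pilot sample, the inverse Wishart identity shows that $d^\top\Omega d$ has the law of $Q(2p-1)/\chi^2_{2p+1}$. Thus $|d^\top\Omega d-Q|\le C/\sqrt p$ with probability at least $0.99$.

Given the pilot sample and $S$, the vectors $r_i\Sigma^{-1/2}X_i$ for $i\in L$ are i.i.d. They have mean $d$ and second moment matrix $(1+Q)I+2dd^\top\preceq4I$. Hence $U(A)$ is a U-statistic with mean $d^\top\Omega d$ and variance at most
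$$C\Big(\frac{|\Omega d|^2}m+\frac{\|\Omega\|_F^2}{m^2}\Big)\le\frac{Cp}{n^2}.$$
Since $1/\sqrt p\le\sqrt p/n$, the result follows from Chebyshev's inequality, (12), and (16). ∎
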